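\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Col}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\bar R_l^{(i)}}
\DeclareMathOperator{\avg}{avg}

\title{Logarithmic Regret in Almost Every\\ Network Stochastic Zero-Sum Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In network stochastic zero-sum games, distributed stochastic mirror descent has pseudo regret $O(\sqrt T)$ for convex-concave costs and $O(\log T)$ for strongly convex-strongly concave costs. We show that strong convexity is almost never needed for the logarithmic rate. We propose distributed subgradient descent with repayment (D-SDR) and bound its regret by the sensitivity of the Nash equilibrium to linear perturbations of the cost. When D-SDR is tuned to the horizon and to this sensitivity, the bound is $O(\sqrt T)$ in every convex-concave game, $o(\sqrt T)$ whenever the equilibrium is unique, and $O(\log T)$ for almost every linear perturbation of any given game. Nonsmooth costs and completely mixed equilibria are included, and a lower bound matches the dependence on the horizon and the sensitivity. A guarded version does not need to know the sensitivity. It keeps the $O(\sqrt T)$ bound in all games and, under bounded noise, attains $O(\log T)$ in almost every game up to a factor that grows arbitrarily slowly. If the horizon is also unknown, the same holds with $T^{1/3}$ in place of $\log T$.
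\end{abstract}

\section{INTRODUCTION}
A network zero-sum game is played by two teams of agents \cite{gc13,lou16}. Each agent holds one component of its team's cost and communicates only with its neighbors. Huang, Lei and Hong \cite{hlh22} studied the stochastic version, in which subgradients can only be sampled. They proved that distributed stochastic mirror descent (D-SMD), run by both teams, has pseudo regret $O(\sqrt T)$ in convex-concave games and $O(\log T)$ under strong convexity.

The rate $\sqrt T$ cannot be lowered uniformly over all games. However, the standard lower bound chooses a new game for each horizon, and it does not tell us what is possible in a fixed game. We ask how large the class of games with logarithmic regret really is.

The difficulty is already visible in matching pennies. At a mixed equilibrium, a player is indifferent between strategies that are far apart. Its regret is therefore linear, rather than quadratic, in the error of the opponent's average strategy. Noise forces errors of order $t^{-1/2}$ in round $t$, and their magnitudes add up to $\sqrt T$. Fast convergence alone thus does not give a better bound. The errors have to cancel, even though the dynamics are nonlinear and nonsmooth.

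\subsection{Contributions}
We add two local operations to the Euclidean form of D-SMD: restarts, and a linear correction that cancels the first-order regret of the previous block of rounds. Each agent still draws one sample and sends one vector per round.
\begin{itemize}
\item {\it A regret bound for each game}: We prove a bound of order $\kappa_T\log(2+T/\kappa_T^2)$, where $\kappa_T$ measures the sensitivity of the equilibrium (Corollary \ref{c:tuned}). It recovers the rates of \cite{hlh22} for convex-concave and for strongly convex-strongly concave games, under the same noise and network assumptions. Its dependence on $\kappa_T$ and $T$ is optimal (Theorem \ref{t:lower}).
\item {\it Logarithmic regret in almost every game}: The sequence $\kappa_T$ is bounded for almost every linear perturbation of every convex-concave game, and for every matrix game with a unique equilibrium (Proposition \ref{p:calm}).
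\item {\it One algorithm for both regimes}: With one extra bit per message and no knowledge of $\kappa_T$, the regret is $O(\sqrt T)$ in all games. Under bounded noise it is also $O(\omega_T\log T)$ in almost every game, where $\omega_T\to\infty$ as slowly as we wish. A horizon-free version has the bounds $O(\sqrt T)$ and $O(\omega_TT^{1/3})$ (Corollary \ref{c:main}).
\end{itemize}
As in \cite{hlh22}, the results concern pseudo regret when both teams run the algorithm. Proofs not given in the text are in the appendix.

\subsection{Related Work}
{\bf No-regret learning in networks and games.} The closest works are \cite{hlh22} and its deterministic counterpart \cite{hlhsc21}. For decentralized online optimization, Wan et al.\ \cite{wan24} obtained nearly optimal dependence on the network, and Qiu et al.\ \cite{qzw26} treated exp-concave losses. Logarithmic rates in this literature rely on curvature. In matrix games with exact gradients, optimism gives regret far below $\sqrt T$ \cite{rs13}; see also \cite{ts26}. With noisy gradients, Hsieh et al.\ \cite{hacm22} obtained $O(\sqrt T)$ for additive noise and constant regret for noise that vanishes at equilibrium. For matrix games with bandit feedback, Ito et al.\ \cite{ito25} proved a bound $O(c_1\log T+\sqrt{c_2T})$, whose second term vanishes for pure equilibria. Maiti et al.\ \cite{mjr23} obtained polylogarithmic bounds from noisy observations of the matrix, for a different benchmark, namely the value of the game. We know of no earlier logarithmic bound on pseudo regret that covers generic convex-concave games with persistent noise.

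{\bf NE seeking and the tools we use.} Recent last-iterate guarantees for stochastic monotone problems \cite{zls26,ka26} control the error of individual iterates, which by itself cannot give regret below $\sqrt T$. Restarting from averages is a standard way to exploit growth conditions \cite{hk14,yan20,ahll23}. Our correction is in the spirit of re-solving policies for resource allocation, which spread an accumulated imbalance over the remaining rounds \cite{jk12,ly22}. Falling back to a safe algorithm after a failed test is also a known device \cite{bs12}. Genericity under linear perturbations goes back to \cite{sr79}, and we obtain it directly from Mignot's theorem \cite{mig76}. The new step is to show that the correction cancels the first-order regret of each team without destabilizing the game dynamics.

\section{Preliminaries \& Problem Formulation}
{\bf Notations.} The norm $\|\cdot\|$ is Euclidean, and $\Pi_X$ is the projection onto $X$. For a random vector $V$, we write $\|V\|_q=(\E\|V\|^q)^{1/q}$. The letter $C$ denotes universal constants. Since the spaces are finite-dimensional, stating the assumptions in another norm changes no rate in $T$.

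\subsection{Two-Network Stochastic Zero-Sum Game}
For $l=1,2$, network $\Sigma_l$ has $n_l$ agents and a compact convex strategy set $X_l$. Let $n=n_1+n_2$, and let $D>0$ be the diameter of $Z=X_1\times X_2\subset\mathbb R^d$. Agent $i$ of $\Sigma_l$ has an expected cost $f_{l,i}(x,y)$, where we write its own strategy $x\in X_l$ first. The team costs $U_l=n_l^{-1}\sum_if_{l,i}$ satisfy
\[U(x_1,x_2):=U_1(x_1,x_2)=-U_2(x_2,x_1).\]
A Nash equilibrium (NE) is a saddle point of $U$.

In round $t$, the agent plays $x_{l,i}(t)$ and forms
\[v_{l,i}(t)=\sum_j[W_l(t)]_{ij}\,x_{l,j}(t).\]
It also observes a convex combination $u_{l,i}(t)$ of the current strategies of the opposing agents. All weights are deterministic. As in \cite{hlh22}, $W_l(t)$ is doubly stochastic, with weights at least $\eta$ on the edges of a time-varying digraph with self-loops and zero elsewhere. The union of any $B$ consecutive digraphs is strongly connected.

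For $s\ge0$, let $\beta_{l,s}$ be the supremum of $\sum_j|\Phi_{ij}-1/n_l|$ over all $i$ and all products $\Phi$ of $s$ consecutive matrices $W_l(t)$. We fix $\tau\ge2$ such that
\[\textstyle\sum_{s\ge0}\beta_{l,s}\le\tau,\qquad l=1,2.\]
By the geometric mixing estimate in \cite[Lemma 1]{hlh22}, one can take $\tau=O(n^3B/\eta)$.

Let $\mathcal F_t$ be the history before the samples of round $t$.
\begin{assumption}\label{a:lip}
Each $f_{l,i}$ is convex in its first argument, concave in its second, and $L$-Lipschitz in each.
\end{assumption}
\begin{assumption}\label{a:var}
In round $t$ the agent receives $\hat g_{l,i}(t)=g_{l,i}(t)+\zeta_{l,i}(t)$. Here $g_{l,i}(t)$ is a subgradient of $f_{l,i}(\cdot,u_{l,i}(t))$ at $v_{l,i}(t)$ of norm at most $L$, and
\[\E[\zeta_{l,i}(t)\mid\mathcal F_t]=0,\qquad \E[\|\zeta_{l,i}(t)\|^2\mid\mathcal F_t]\le\nu^2.\]
\end{assumption}
Both assumptions are in force throughout. We say that the noise is \emph{bounded} if moreover $\|\zeta_{l,i}(t)\|\le\nu$ almost surely. Set
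\[G=2(L+\nu),\qquad \sigma=G\sqrt\tau.\]

\subsection{No-Regret Learning}
\begin{Def}[\cite{hlh22}]
The pseudo regret of agent $i$ of $\Sigma_l$ is
\[\Reg(T)=\max_{x\in X_l}\E\sum_{t=1}^T\big[U_l(x_{l,i}(t),u_{l,i}(t))-U_l(x,u_{l,i}(t))\big].\]
\end{Def}
All upper bounds below hold for every $l$ and $i$.

\subsection{Sensitivity of the Equilibrium}
For $w=(w_1,w_2)\in\mathbb R^d$, let $S(w)$ be the set of NE of the perturbed game
\[U^w(x_1,x_2)=U(x_1,x_2)+\ip{w_1}{x_1}-\ip{w_2}{x_2}.\]
The map $S$ has nonempty compact convex values and a closed graph. Adding the two equilibrium inequalities gives
\begin{equation}\label{e:ne}
U(z_1,z_2')-U(z_1',z_2)\ge-\ip{w}{z-z'}\qquad\text{for } z'\in S(w),\ z\in Z.
\end{equation}
\begin{Def}
The sensitivity of the game at scale $\varepsilon>0$ is
\[\kappa(\varepsilon)=\sup\Big\{\frac{\|z-z^*\|}{\|w\|+\varepsilon}:\ w\in\mathbb R^d,\ z\in S(w),\ z^*\in S(0)\Big\}.\]
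We write $\kappa_T=\kappa(\sigma/\sqrt T)$ and $\kappa_\infty=\sup_{\varepsilon>0}\kappa(\varepsilon)$. The game is \emph{calm} if $\kappa_\infty<\infty$.
\end{Def}
In variational analysis, this property of $S$ is known as isolated calmness.
\begin{prop}\label{p:calm}
\begin{enumerate}
\item[(a)] Every game has $\kappa_T\le D\sqrt T/\sigma$. If the NE is unique, then $\kappa_T=o(\sqrt T)$.
\item[(b)] A $\mu$-strongly convex-strongly concave game has $\kappa_\infty\le1/\mu$. Every matrix game with a unique NE is calm.
\item[(c)] For every $U$, the game $U^w$ is calm for Lebesgue-almost every $w$.
\end{enumerate}
\end{prop}
The phrase ``almost every game'' always refers to (c).

\section{Proposed D-SDR Algorithm}
Divide time into blocks. Consider a block of projected subgradient steps of size $\alpha$ that starts at $c$ and ends at $y$. Up to second-order terms, its regret against $x$ is at most $\ip{\delta}{c-x}$, where $\delta=(c-y)/\alpha$. We call $\delta$ the \emph{debt}. In a block of length $m$ its typical size is $\sqrt m$.

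D-SDR repays the debt by adding it, in equal installments, to the subgradients of the next block. This subtracts $\ip{\delta}{\bar x-x}$ from the regret bound, where $\bar x$ is the average play in that block. The comparator $x$ cancels, and only $\ip{\delta}{c-\bar x}$ remains. In a calm game we will have $\|c-\bar x\|=O(1/\sqrt m)$, so each block costs $O(1)$. Only the last debt stays unpaid, and it is small if the last block is short.

\begin{algorithm}[ht]
\caption{Distributed Subgradient Descent with Repayment (D-SDR), at agent $i$ of $\Sigma_l$}
\label{alg}
\textbf{Input}: Gain $\gamma>0$ and block lengths $m_1,\dots,m_K$, common to both networks\\
\textbf{Initialize}: Center $c_{l,i}\in X_l$, equal for all agents of $\Sigma_l$, and debt $\delta_{l,i}=0$
\begin{algorithmic}[1]
\FOR{block $k=1,\dots,K$}
\STATE $\alpha_k\gets\gamma/m_k$, \quad $p_{l,i}\gets\delta_{l,i}/m_k$, \quad $x_{l,i}\gets c_{l,i}$
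\FOR{each of the $m_k$ rounds $t$ of the block}
\STATE Play $x_{l,i}(t)=x_{l,i}$ and obtain $v_{l,i}(t)$, $u_{l,i}(t)$, $\hat g_{l,i}(t)$
\STATE $x_{l,i}\gets\Pi_{X_l}\big(v_{l,i}(t)-\alpha_k(\hat g_{l,i}(t)+p_{l,i})\big)$
\ENDFOR
\STATE $\delta_{l,i}\gets(c_{l,i}-x_{l,i})/\alpha_k$
\STATE $c_{l,i}\gets$ the average of the agent's plays in block $k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $N=m_1+\dots+m_K$, and let $k(t)$ be the block that contains round $t$. We call the parameters \emph{admissible} if
\begin{equation}\label{e:adm}
\gamma\ge\frac{8D}{G},\qquad m_k\ge16\tau,\qquad \frac12\le\frac{m_{k+1}}{m_k}\le2,\qquad m_1\le m_*:=\frac{\gamma^2\sigma^2}{D^2}.
\end{equation}
We will use lengths that first double, then stay constant, and finally halve.
\begin{lem}\label{l:sched}
Let $\gamma\ge8D/G$ and $m_*\le M\le N$, with $N$ an integer. There are admissible lengths with sum $N$ such that
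\[\max_km_k\le M,\qquad m_K\le m_*,\qquad K\le C\big(N/M+\log(N/m_*)\big).\]
\end{lem}

\section{Guarantees on Regret}
\subsection{Known Sensitivity}
Our basic estimate charges a fixed amount for each block and one more term for the unpaid debt.
\begin{thm}\label{t:basic}
Run D-SDR with admissible parameters, and let $T\le N$.
\begin{enumerate}
\item[(a)] In every game, $\Reg(T)\le20K\gamma\sigma^2+2D^2N/\gamma$.
\item[(b)] If $\gamma\ge400\kappa_N$, then $\Reg(T)\le40\big(K\gamma\sigma^2+D\sigma\sqrt{m_{k(T)}}\big)$.
\end{enumerate}
\end{thm}
\begin{Col}\label{c:tuned}
Let $T\ge64\tau$ and $\gamma=\min\{400\kappa_T,\,D\sqrt T/\sigma\}$. With the lengths of Lemma \ref{l:sched} for $M=N=T$,
\begin{equation}\label{e:main}
\Reg(T)\le C\sigma^2\kappa_T\log\Big(2+\frac{D^2T}{\sigma^2\kappa_T^2}\Big).
\end{equation}
This is $O(D\sigma\sqrt T)$ in every game, $o(\sqrt T)$ if the NE is unique, and $O(\log T)$ in every calm game, hence in almost every game.
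\end{Col}
\begin{proof}
Every $z\in Z$ lies in $S(w)$ for some $\|w\|\le\sqrt2L$: take $-w$ to be a pair of subgradients at $z$. Hence $\kappa_T\ge D/(2G)$, which gives $\gamma\ge8D/G$. Also $m_*\le T$.

If $\gamma=400\kappa_T$, apply Theorem \ref{t:basic}(b) and use $D\sigma\sqrt{m_K}\le\gamma\sigma^2$. Otherwise $m_*=T$ and $K\le C$, so part (a) gives $CD\sigma\sqrt T\le400C\sigma^2\kappa_T$. This proves \eqref{e:main}.

The right side of \eqref{e:main} equals $CD\sigma\sqrt T\,s\log(2+s^{-2})$ with $s=\sigma\kappa_T/(D\sqrt T)\le1$. The remaining claims follow from Proposition \ref{p:calm}.
\end{proof}

\begin{remark}
D-SMD itself does not beat $\sqrt T$ in calm games with the step sizes $\alpha(t)\le t^{-1/2}$ of \cite[Corollary 1]{hlh22}. Take $U=x_1x_2$ on $[-1,1]^2$, one agent per team, the Euclidean regularizer, no noise and $z(1)=(1,0)$. Then $\|z(t)\|\ge1$ for all $t$, and the two regrets add up to at least $\|\sum_{t\le T}z(t)\|$. During the $m=\lfloor\sqrt T/3\rfloor$ rounds after $T$, the iterate stays within $1/2$ of $z(T)$. So the sum of the regrets is at least $m/4$ at time $T$ or at time $T+m$.
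\end{remark}

\subsection{Unknown Sensitivity}
A gain that tends to infinity with the horizon eventually exceeds $400\kappa_\infty$ in any calm game. To protect the agents in all other cases we add a test. Let
\[r_k=\gamma\sigma/\sqrt{m_k},\qquad \ell=\max\{4,\log(nN^2)\}.\]
In \emph{guarded D-SDR}, an agent raises a flag if an update in line 5 gives
\[\|x_{l,i}-c_{l,i}\|>40\sqrt\ell\,r_k.\]
It also raises a flag when it receives one from a neighbor in its own network. From the next round on, a flagged agent broadcasts its flag and uses line 5 with $p_{l,i}=0$ and step size $\alpha_*=D/(\sigma\sqrt N)$, without restarts. Flags never cross between the networks.

\begin{thm}\label{t:guard}
Run guarded D-SDR with admissible parameters, and let $T\le N$ and $M=\max_km_k$.
\begin{enumerate}
\item[(a)] In every game, $\Reg(T)\le C\big(K\ell\gamma\sigma^2+D\sigma\sqrt{\ell M}+D\sigma\sqrt N+LDnB\big)$.
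\item[(b)] If the noise is bounded and $\gamma\ge400\kappa_N$, then
\[\Reg(T)\le40\big(K\gamma\sigma^2+D\sigma\sqrt{m_{k(T)}}\big)+2LD.\]
\end{enumerate}
\end{thm}

\begin{Col}\label{c:main}
Let $\omega_T$ be any nondecreasing unbounded sequence with $1\le\omega_T\le T^{1/7}$. There are two algorithms, tuned using only $L,\nu,D,n,\tau$ and this sequence, with the following pseudo regret. The first also uses the horizon.
\begin{center}
\begin{tabular}{l|c|c}
 & every game & every calm game, bounded noise\\\hline
known horizon $T$ & $O(\sqrt T)$ & $O(\omega_T\log T)$\\
all $T$ simultaneously & $O(\sqrt T)$ & $O(\omega_TT^{1/3})$
\end{tabular}
\end{center}
The $O(\sqrt T)$ bounds are uniform over games. The other two hold beyond a threshold that depends on $\kappa_\infty$. If the guard is removed, these two hold without bounded noise.
\end{Col}
\begin{proof}
For a run of length $N$, take $\gamma=8D\omega_N/G$. Then $m_*=64\tau\omega_N^2$, and in a calm game $\gamma\ge400\kappa_\infty$ for all large $N$.

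If $T$ is known, use Lemma \ref{l:sched} with $N=T$ and $M=T/\ell$. Then $K=O(\log T)$ and $D\sigma\sqrt{m_K}\le\gamma\sigma^2$, so Theorem \ref{t:guard} gives the first row.

Otherwise, make fresh runs of lengths $N=2,4,8,\dots$ with $M=N^{2/3}$, so that $K=O(N^{1/3})$. By Theorem \ref{t:guard}, any initial segment of a run costs $O(\sqrt N)$. In a calm game with bounded noise it costs $O(\omega_NN^{1/3})$ for large $N$. Summing over the runs gives the second row.

In both cases $m_*\le M$ fails for only finitely many $N$, independently of the game, and in those runs the agents may play arbitrarily. For the last sentence, use Theorem \ref{t:basic}(b).
\end{proof}

\subsection{Lower Bound}
The logarithm cannot be removed, even if a null set of games is disregarded. Fix $\kappa\ge2$, $X_1=[-1,1]$ and $X_2=\{0\}$. For $a\in[-1,1]$, let the sampled cost of every agent of $\Sigma_1$ be $x^2/(2\kappa)-\xi x$, where the samples $\xi\in\{-1,1\}$ are independent with mean $a/\kappa$. These games are linear perturbations of a single game. They have $L=1$, noise bounded by $2$, and $\kappa_\infty\le\kappa$.
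\begin{thm}\label{t:lower}
Consider any algorithm that draws at most $n$ samples per round. It may be centralized and may know $T$ and $\kappa$. Let $\bar R_a(T)$ be the pseudo regret of a given agent of $\Sigma_1$ in game $a$. Then
\[\sup_a\bar R_a(T)\ge\frac{\kappa}{300n}\log\frac{T}{2\kappa^2},\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{\bar R_a(T)}{\log T}\ge\frac{\kappa}{200n}\quad\text{for almost every }a.\]
\end{thm}
Thus, for a fixed network and $T\ge4\kappa^2$, the order of \eqref{e:main} is optimal jointly in the sensitivity and the horizon.

\section{Guarantees on Convergence}
The analysis also gives a rate for the strategies actually played. It does not require strict convexity.
\begin{thm}\label{t:conv}
Let the game be calm, with NE $(x_1^*,x_2^*)$. Run D-SDR with admissible parameters, $\gamma\ge400\kappa_\infty$ and $m_k=2^{k-1}m_1$ for all $k\ge1$. Then, for every agent and every $t$,
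\[\E\|x_{l,i}(t)-x_l^*\|^2\le338\,\gamma^2\sigma^2/t.\]
\end{thm}

\section{Conclusion and Future Work}
Logarithmic pseudo regret is attainable in almost every network stochastic zero-sum game, and the sensitivity of the equilibrium takes the place of the inverse strong convexity modulus.

Several questions remain. Our logarithmic bounds use the horizon, and we do not know whether the horizon-free exponent $1/3$ can be lowered. The fast rates of the guarded algorithm require bounded noise. We have not optimized the dependence on the network, and we have not treated non-Euclidean prox-mappings, which could improve the dependence on the dimension.

\section*{Appendix}
\noindent{\bf Proof of Proposition \ref{p:calm}}.
(a) Clearly $\kappa(\varepsilon)\le D/\varepsilon$. Suppose that $S(0)=\{z^*\}$. Since $S$ has a closed graph and $Z$ is compact,
\[h(s):=\sup\{\|z-z^*\|:z\in S(w),\ \|w\|\le s\}\to0\qquad\text{as }s\to0.\]
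Splitting at $\|w\|=\sqrt\varepsilon$ gives $\varepsilon\kappa(\varepsilon)\le\max\{h(\sqrt\varepsilon),D\sqrt\varepsilon\}\to0$.

For (b) and (c), note that $Z$ is bounded. A game is therefore calm as soon as its NE is unique and $h(s)=O(s)$ near zero.

(b) Let $z\in S(w)$ and $z'\in S(w')$. Adding the two instances of \eqref{e:ne} gives
\begin{equation}\label{e:mono}
\ip{w-w'}{z-z'}\le0.
\end{equation}
In the strongly convex-strongly concave case, each instance gains a term $\frac\mu2\|z-z'\|^2$. Hence $\|z-z'\|\le\|w-w'\|/\mu$.

For a matrix game, the optimality conditions show that the graph of $S$ is a finite union of polyhedra. By Robinson's theorem \cite{rob81}, such a map satisfies $\operatorname{dist}(z,S(0))\le c\|w\|$ for some $c$, all small $w$ and all $z\in S(w)$.

(c) By \eqref{e:mono}, $-S$ is monotone. It extends to a maximal monotone map $A$ with domain $\mathbb R^d$. Mignot's theorem \cite{mig76} (see also \cite{aa99}) states that for almost every $w$, the set $A(w)$ is a singleton $\{y\}$ and there is a matrix $J$ with
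\[\sup_{y'\in A(w')}\|y'-y-J(w'-w)\|=o(\|w'-w\|)\qquad\text{as }w'\to w.\]
The equilibrium map of $U^w$ is $S(w+\cdot)$, so $U^w$ is calm at each such $w$.\qed

\medskip
\noindent{\bf Proof of Lemma \ref{l:sched}}.
Since $m_*\ge64\tau$, the integer $b=\lfloor m_*/2\rfloor$ satisfies $b\ge m_*/4\ge16\tau$. Let $J\ge0$ be the largest integer with $2b(2^{J+1}-1)\le N$ and $2^Jb\le M$. Start from the lengths
\[b,\ 2b,\ \dots,\ 2^Jb,\ 2^Jb,\ \dots,\ 2b,\ b.\]
Insert in the middle as many further copies of $2^Jb$ as fit into $N$. By maximality of $J$, there are at most $\max\{4,2N/M\}$ of them. Next, following the binary expansion of what is left, duplicate some of the smaller lengths in the rising half. Fewer than $b$ rounds remain, and we add them to the last block. The lengths are admissible, they are at most $M$, and $m_K<2b\le m_*$. Finally, $K\le3(J+1)+\max\{4,2N/M\}$ and $2^{J+1}\le N/b$.\qed

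\medskip
\noindent{\bf Setting of Lemmas \ref{l:cons}--\ref{l:loc}}. These lemmas concern Algorithm \ref{alg} with admissible parameters. We fix an exponent $q$ such that
\begin{equation}\label{e:mom}
q=2\ \text{ or }\ q\ge4,\qquad\text{and}\qquad \|\zeta_{l,i}(t)\|_q\le\nu/\sqrt{q-1}\quad\text{for all }l,i,t.
\end{equation}
Assumption \ref{a:var} allows $q=2$. Larger $q$ is used only for Theorem \ref{t:guard}(b).

Within a block we drop the index $k$ and number the rounds $s=0,\dots,m-1$. The index $s=m$ refers to the last update, before the restart. We write $z_s,\zeta_s,c,p,\delta\in\mathbb R^d$ for the pairs of network averages of the iterates, noises, centers, installments and final debts. A subscript $l$ selects one network. With block indices restored, linearity gives
\[c_k=z_0,\qquad c_{k+1}=\frac1{m_k}\sum_{s<m_k}z_s,\qquad \delta_k=\frac{c_k-z_{m_k}}{\alpha_k},\qquad p_k=\frac{\delta_{k-1}}{m_k},\qquad\delta_0=0.\]
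By \eqref{e:adm}, every installment satisfies $\|p_{l,i}\|\le2D/\gamma\le G/4$. Writing $h_{l,i}=\hat g_{l,i}+p_{l,i}$, we get
\begin{equation}\label{e:h}
\|h_{l,i}\|_q\le L+\|p_{l,i}+\zeta_{l,i}\|_q\le G.
\end{equation}

\begin{lem}\label{l:cons}
In every block, $\|c_{l,i}-c_l\|_q\le4\alpha\tau G$, and $\|x_{l,i}(s)-z_{l,s}\|_q\le5\alpha\tau G$ for $0\le s\le m$. This holds whatever the other network plays.
\end{lem}
\begin{proof}
We use induction on the block. The first bound is trivial in block $1$. Since $v_{l,i}(s)\in X_l$, the update differs from $v_{l,i}(s)$ by at most $\alpha\|h_{l,i}(s)\|$. Unrolling the recursion and using double stochasticity, Minkowski's inequality and \eqref{e:h}, we obtain
\[\|x_{l,i}(s)-z_{l,s}\|_q\le\min\{1,\beta_{l,s}\}\cdot4\alpha\tau G+\alpha G\sum_{j<s}\beta_{l,j}.\]
This proves the second bound. Averaging over $s<m$ bounds the deviation of the next center by $(4\tau/m_k+1)\alpha_k\tau G\le4\alpha_{k+1}\tau G$.
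\end{proof}
By convexity, the bound $5\alpha\tau G$ also applies to $v_{l,i}(s)-z_{l,s}$ and to $u_{l,i}(s)-z_{3-l,s}$. Define
\[\Delta_{l,s}(x)=U_l(z_{l,s},z_{3-l,s})-U_l(x,z_{3-l,s}).\]

\begin{lem}\label{l:block}
In every block and for $0\le t\le m$, there is a random variable $E_l(t)\ge0$ with $\|E_l(t)\|_{q/2}\le11\gamma\sigma^2$ such that, on every sample path and for all $x\in X_l$,
\begin{equation}\label{e:block}
\sum_{s<t}\big[\Delta_{l,s}(x)+\ip{p_l+\zeta_{l,s}}{z_{l,s}-x}\big]\le\frac{\|c_l-x\|^2-\|z_{l,t}-x\|^2}{2\alpha}+E_l(t).
\end{equation}
\end{lem}
\begin{proof}
Write $\avg_i$ for the average over $\Sigma_l$, and drop $l$ from local variables. The projection is nonexpansive and $W_l$ is doubly stochastic. Therefore
\[\avg_i\ip{h_i(s)}{v_i(s)-x}\le\frac{\avg_i\|x_i(s)-x\|^2-\avg_i\|x_i(s+1)-x\|^2}{2\alpha}+\frac\alpha2\avg_i\|h_i(s)\|^2.\]
By convexity and Lipschitz continuity, the left side is at least $\Delta_{l,s}(x)+\ip{p_l+\zeta_{l,s}}{z_{l,s}-x}-e_s$, where
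\[e_s=\avg_i\Big[\big(L+\|p_i+\zeta_i(s)\|\big)\|v_i(s)-z_{l,s}\|+2L\|u_i(s)-z_{3-l,s}\|\Big].\]
Sum over $s<t$ and use $\avg_i\|x_i(s)-x\|^2=\|z_{l,s}-x\|^2+\avg_i\|x_i(s)-z_{l,s}\|^2$. This gives \eqref{e:block} with
\begin{equation}\label{e:E}
E_l(t)=\frac{\avg_i\|c_i-c_l\|^2}{2\alpha}+\sum_{s<t}\Big(e_s+\frac\alpha2\avg_i\|h_i(s)\|^2\Big).
\end{equation}
By Lemma \ref{l:cons}, \eqref{e:h} and H\"older's inequality,
\[\|E_l(t)\|_{q/2}\le8\alpha\tau\sigma^2+m\alpha\big(10+\tfrac14\big)\sigma^2\le11\gamma\sigma^2.\qedhere\]
\end{proof}

The next lemma shows that repayment does not destabilize the iterates. Recall that $r_k=\gamma\sigma/\sqrt{m_k}$, so $r_k/\sqrt2\le r_{k+1}\le\sqrt2\,r_k$.
\begin{lem}\label{l:loc}
Let $\gamma\ge400\kappa_N$ and $z^*\in S(0)$. In every block $k$, for $0\le t\le m_k$,
\[\|c_k-z^*\|_q\le r_k,\qquad\gamma\|p_k\|_q\le15r_k,\qquad\|z_t-c_k\|_q\le10r_k,\qquad\|c_{k+1}-z^*\|_q\le r_k/\sqrt2.\]
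\end{lem}
\begin{proof}
The first two bounds hold for $k=1$, because $r_1\ge D$ and $p_1=0$. The last two bounds for block $k$ imply the first two for block $k+1$, since
\[\gamma\|p_{k+1}\|_q=\frac{m_k}{m_{k+1}}\|c_k-z_{m_k}\|_q\le10\sqrt{\frac{m_k}{m_{k+1}}}\;r_{k+1}\le15r_{k+1}.\]
It remains to derive the last two bounds from the first two within one block.

\emph{Step 1: three estimates.} Put $\lambda=\gamma/400$. Since $\kappa(\sigma/\sqrt m)\le\kappa_N\le\lambda$,
\begin{equation}\label{e:calm}
\|z'-z^*\|\le\lambda\|w\|+r/400\qquad\text{for }z'\in S(w).
\end{equation}
Add \eqref{e:block} over $l$ with $x=z'_l$, and use \eqref{e:ne}. On every path, for all $w$ and all $z'\in S(w)$,
\begin{equation}\label{e:joint}
\alpha\sum_{s<t}\ip{p-w+\zeta_s}{z_s-z'}\le\tfrac12\|c-z'\|^2-\tfrac12\|z_t-z'\|^2+F_t,
\end{equation}
where $F_t=\alpha(E_1(t)+E_2(t))$ satisfies $\|F_t\|_{q/2}\le22r^2$.

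For the noise we use Rio's inequality \cite{rio09}: real martingale differences $Y_s$ satisfy $\|\sum_sY_s\|_b^2\le(b-1)\sum_s\|Y_s\|_b^2$ for every $b\ge2$. It extends to vectors by taking inner products with an independent standard Gaussian vector. We have $\|\zeta_s\|_q\le\sqrt2\,\nu/\sqrt{q-1}$ and $\sigma^2\ge8\nu^2$. Hence, for $t\le m$ and predictable $y_s$ with $\|y_s\|_q\le Y$,
\begin{equation}\label{e:mart}
\Big\|\alpha\sum_{s<t}\zeta_s\Big\|_q\le\frac r2,\qquad\text{and}\qquad\Big\|\alpha\sum_{s<t}\ip{\zeta_s}{y_s}\Big\|_{q/2}\le\frac{rY}2\quad\text{if }q\ge4.
\end{equation}
Below we take $L^{q/2}$ norms in inequalities whose left sides are nonnegative. When $q=2$ we take expectations instead. The second sum in \eqref{e:mart} then contributes zero, so the same estimates hold.

\emph{Step 2: movement within the block.} Take $w=p$, and let $z'$ be the least-norm point of $S(p)$. It is determined at the start of the block. By \eqref{e:calm},
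\[\|c-z'\|_q\le r+\frac{15r}{400}+\frac r{400}\le1.1r.\]
Inequality \eqref{e:joint} becomes
\[\|z_t-z'\|^2\le\|c-z'\|^2+2F_t-2\alpha\sum_{s<t}\ip{\zeta_s}{z_s-z'}.\]
So $Y=\max_{t\le m}\|z_t-z'\|_q$ satisfies $Y^2\le1.21r^2+44r^2+rY$. This forces $Y\le8r$, and therefore $\|z_t-c\|_q\le10r$.

\emph{Step 3: the next center.} Let $c^+=m^{-1}\sum_{s<m}z_s$. Now let $z'$ be the unique saddle point of
\[U(x_1,x_2)+\frac{\|x_1-c_1^+\|^2-\|x_2-c_2^+\|^2}{2\lambda}.\]
By the optimality conditions, $z'\in S(w)$ for $w=(z'-c^+)/\lambda$. This point is not predictable, but \eqref{e:joint} holds pathwise. Put $a=\|c^+-z'\|$ and $A=\|a\|_q$. By \eqref{e:calm}, $\|z'-z^*\|\le a+r/400$. Hence
\[\|c-z'\|_q\le A+1.1r,\qquad\|c^+-z^*\|_q\le2A+r/400.\]
Use \eqref{e:joint} with $t=m$, and split $z_s-z'=(z_s-c)+(c-z')$ in the noise term. Since $\alpha m/\lambda=400$,
\[400a^2\le\gamma\|p\|a+\Big\|\alpha\sum_{s<m}\zeta_s\Big\|\,\|c-z'\|+\tfrac12\|c-z'\|^2+F_m-\alpha\sum_{s<m}\ip{\zeta_s}{z_s-c}.\]
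In the last sum, $z_s-c$ is predictable. H\"older's inequality, \eqref{e:mart} and Step 2 give
\begin{align*}
400A^2&\le15rA+\tfrac r2(A+1.1r)+\tfrac12(A+1.1r)^2+22r^2+5r^2\\
&\le\tfrac12A^2+17rA+29r^2.
\end{align*}
Thus $A\le r/3$, and $\|c^+-z^*\|_q\le2r/3+r/400\le r/\sqrt2$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t:basic}}.
Take $q=2$, and fix $l$ and a deterministic $x\in X_l$. In this proof, $z,\zeta,c_k,\delta_k$ denote the components that belong to $\Sigma_l$. We have
\[\tfrac12\big(\|c-x\|^2-\|z-x\|^2\big)\le\ip{c-z}{c-x}.\]
For a complete block $k$, inequality \eqref{e:block} therefore gives
\[\sum_{s<m_k}\big[\Delta_{l,s}(x)+\ip{\zeta_s}{z_s-x}\big]\le\ip{\delta_k}{c_k-x}-\ip{\delta_{k-1}}{c_{k+1}-x}+E_{l,k},\]
where $E_{l,k}$ is the error \eqref{e:E} of that block.

Let $j=k(T)$, and let $y$ be the average iterate produced by the update of round $T$. In block $j$ we use \eqref{e:block} only up to round $T$, and we bound the installment term by $D\|\delta_{j-1}\|$. Summing over the blocks, the comparator cancels from every debt that has been fully repaid:
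\begin{equation}\label{e:path}
\begin{split}
\sum_{t=1}^T\big[\Delta_{l,t}(x)+\ip{\zeta_t}{z_t-x}\big]\le{}&\sum_{k\le j-2}\ip{\delta_k}{c_k-c_{k+2}}+\sum_{k\le j}E_{l,k}\\
&+2D\|\delta_{j-1}\|+\frac{D\|c_j-y\|}{\alpha_j}.
\end{split}
\end{equation}
The noise term on the left has mean zero. The regret of agent $i$ in round $t$ differs from $\Delta_{l,t}(x)$ by at most
\begin{equation}\label{e:conv}
L\|x_{l,i}(t)-z_{l,t}\|+2L\|u_{l,i}(t)-z_{3-l,t}\|.
\end{equation}
By Lemma \ref{l:cons}, these differences add at most $7.5\gamma\sigma^2$ per block in expectation. Together with $E_{l,k}$, the cost per block is at most $20\gamma\sigma^2$.

(a) We always have $\|\delta_k\|\le Dm_k/\gamma$ and $\|c_j-y\|/\alpha_j\le Dm_j/\gamma$. The remaining terms of \eqref{e:path} therefore total at most $2D^2N/\gamma$.

(b) Lemma \ref{l:loc} gives
\[\|\delta_k\|_q\le\frac{10r_k}{\alpha_k}=10\sigma\sqrt{m_k},\qquad\|c_k-c_{k+2}\|_q\le r_k+\frac{r_{k+1}}{\sqrt2}\le2r_k.\]
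By Cauchy--Schwarz, $\E\ip{\delta_k}{c_k-c_{k+2}}\le20\gamma\sigma^2$. The last two terms of \eqref{e:path} have mean at most $(20\sqrt2+10)D\sigma\sqrt{m_j}\le40D\sigma\sqrt{m_j}$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{t:guard}}.
(a) Let $t_l$ be the first round in which an agent of $\Sigma_l$ raises a flag. By joint connectivity, all agents of $\Sigma_l$ are flagged within $nB$ further rounds. Divide time, for $\Sigma_l$, into three phases: the rounds up to $t_l$, the next $nB$ rounds, and the rest.

\emph{Disagreement.} In the first phase, $\Sigma_l$ coincides with a copy of itself that ignores flags, and Lemma \ref{l:cons} applies to this copy. In the second phase, each agent is within $D$ of its network average. For the third phase, condition on its beginning and unroll the recursion as in Lemma \ref{l:cons}. After $s$ rounds, the expected deviation of each agent is at most $\beta_{l,s}D+\alpha_*\tau G$.

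These estimates hold for both networks, and $G(\tau D+N\alpha_*\tau G)\le2D\sigma\sqrt N$. Hence the terms \eqref{e:conv} over all rounds, the errors \eqref{e:E} of the first phase, and the terms $e_s$ of the third phase have total expectation at most
\[C\big(K\gamma\sigma^2+D\sigma\sqrt N+LDnB\big).\]
For $e_s$ in the third phase, we used $\E[\|\zeta_{l,i}(t)\|\mid\mathcal F_t]\le\nu$.

\emph{First phase.} Inequality \eqref{e:path} holds pathwise whatever the other network plays. Apply it at the stopping time $T'=\min\{T,t_l\}$, so the noise term still has mean zero. All updates before round $T'$ passed the test. Thus, for the terms that occur in \eqref{e:path},
\[\|\delta_k\|\le40\sigma\sqrt{\ell m_k},\qquad\|c_k-c_{k+2}\|\le40\sqrt\ell\,(r_k+r_{k+1}),\]
and
\[\frac{\|c_j-y\|}{\alpha_j}\le40\sigma\sqrt{\ell M}+\max_{t\le T'}\avg_i\|h_{l,i}(t)\|.\]
A maximum is at most the square root of the sum of squares, so the last term has mean at most $G\sqrt N$. These terms contribute at most $C(K\ell\gamma\sigma^2+D\sigma\sqrt{\ell M}+D\sigma\sqrt N)$.

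\emph{Later phases.} The second phase costs at most $LDnB$. In the third, the derivation of \eqref{e:block} applies with $p=0$ and $\alpha=\alpha_*$. Apart from the terms $e_s$, its expected cost is at most $D^2/(2\alpha_*)+N\alpha_*G^2/2\le D\sigma\sqrt N$. This proves (a).

(b) Consider the unguarded algorithm. With bounded noise, \eqref{e:mom} holds for $q=\ell$ once $\nu$ is replaced by $\sqrt\ell\,\nu$. This replacement multiplies $G$, $\sigma$ and $r_k$ by a common factor in $[1,\sqrt\ell]$. It preserves \eqref{e:adm} and does not increase $\kappa_N$. Since $\alpha_k\tau G\le r_k/4$, Lemmas \ref{l:cons} and \ref{l:loc} give
\[\|x_{l,i}(s)-c_{l,i}\|_\ell\le13\sqrt\ell\,r_k\qquad(0\le s\le m_k).\]
By Markov's inequality, each of the $nN$ tests fails with probability at most $(13/40)^\ell\le1/(nN^2)$. Driven by the same samples, the guarded and unguarded runs therefore coincide with probability at least $1-1/N$. The regret of one round lies in $[-LD,LD]$, so their pseudo regrets differ by at most $2LD$. Now apply Theorem \ref{t:basic}(b).\qed

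\medskip
\noindent{\bf Proof of Theorem \ref{t:lower}}.
Let $x_t$ be the agent's play. Put $\rho_t=\kappa/(5\sqrt{nt})$ and $\pi_t(a)=\mathbb P_a(|x_t-a|>\rho_t)$. Then
\begin{equation}\label{e:low}
\bar R_a(T)=\frac1{2\kappa}\sum_{t\le T}\E_a(x_t-a)^2\ge\frac{\kappa}{50n}\sum_{t\le T}\frac{\pi_t(a)}t.
\end{equation}
Two random signs with means $b,b'\in[-\frac12,\frac12]$ have Kullback--Leibler divergence at most $\frac43(b-b')^2$. The play $x_t$ depends on at most $nt$ samples. By Pinsker's inequality, its laws under $a$ and $a+3\rho_t$ are within total variation distance $\sqrt6/5<1/2$. Hence $\pi_t(a)+\pi_t(a+3\rho_t)\ge1/2$. Integrating, we obtain for every interval $I\subset[-1,1]$
\begin{equation}\label{e:int}
\frac1{|I|}\int_I\pi_t(a)\,da\ge\frac14\Big(1-\frac{3\rho_t}{|I|}\Big).
\end{equation}
For $I=[-1,1]$ and $t\ge\kappa^2$, the right side is at least $1/6$. With \eqref{e:low}, this proves the first claim.

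For the second, let
\[\phi_T(a)=\frac{\sum_{t\le T}\pi_t(a)/t}{\sum_{t\le T}1/t}\in[0,1],\]
where $\pi_t$ may depend on $T$. By \eqref{e:int} and the reverse Fatou lemma, $\limsup_T\phi_T$ has average at least $1/4$ on every interval. It is therefore at least $1/4$ almost everywhere. Now use \eqref{e:low}.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{t:conv}}.
Let $k=k(t)$. Lemmas \ref{l:cons} and \ref{l:loc} with $q=2$ give
\[\big(\E\|x_{l,i}(t)-x_l^*\|^2\big)^{1/2}\le\big(\tfrac54+10+1\big)r_k\le13r_k.\]
The claim follows because $t<2m_k$.\qed

\end{document}
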